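\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rmrk}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}_{\sigma,L}}
\newcommand{\cS}{\mathcal{S}_{\sigma,L}}
\newcommand{\gh}{\ominus_{gH}}
\newcommand{\lf}{\underline{f}}
\newcommand{\uf}{\overline{f}}

\begin{document}
\begin{frontmatter}

\title{\textbf{Sharp Linear Rates, a Convergence Threshold and Optimal Acceleration for the $\W$-$gH$-Gradient Method of Interval Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines the exact worst-case rate of the $\W$-$gH$-gradient method with a constant step length for strongly convex interval-valued functions. Let $\kappa$ be the condition number of the boundary functions and let $w\in[0,1]$ be the weight used by the method. Under the hypotheses of Ghosh, Debnath, Chauhan and Castillo, the method is shown to converge to an efficient solution with the factor $(\kappa-1)/(\kappa+1)$. The hypothesis of $gH$-differentiability is then removed. The search direction need no longer be a gradient, and the exact factor becomes $\gamma(\kappa-1)/(\kappa+1)$, where $\gamma=\sqrt{1+(1-2w)^2}$. Thus the method converges linearly to a stationary point whenever $\kappa<(\gamma+1)/(\gamma-1)$, and for all weights whenever $\kappa<3+2\sqrt2$. Above the threshold, it can fail for every choice of step lengths. Below the threshold, Nesterov's momentum is proved to converge globally, and a lower bound shows that no deterministic first-order method can improve its exponent by more than a factor of four.
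\end{abstract}

\begin{keyword}
Interval-valued functions\sep Strong convexity\sep $gH$-gradient\sep Efficient solution\sep Linear convergence\sep Acceleration\sep Lower bounds.\\
AMS Mathematics Subject Classification (2020): 90C30 $\cdot$ 65K05 $\cdot$ 90C60
\end{keyword}
\end{frontmatter}

\section{Introduction}

When the data of an optimization problem are known only within bounds, its objective becomes an interval-valued function (IVF), and one obtains an interval optimization problem (IOP). The gradient of an IVF is a vector of intervals. A simple way to turn it into a search direction is to take a fixed weighted mean of the two ends of each component. In this paper, we find when the resulting method converges, how fast it converges, and how far it can be accelerated.

\subsection{Literature Survey}

The calculus of IVFs rests on Moore's arithmetic \cite{moore} and the generalized Hukuhara ($gH$) difference \cite{sb}. Optimality conditions were derived by Wu \cite{wu} and by Chalco-Cano et al.\ \cite{chalco}. Stefanini and Arana-Jim\'enez \cite{sa} studied $gH$-derivatives in several variables through the midpoint and the radius, a representation that we also use. Suhail et al.\ \cite{suhail} characterized partial $gH$-derivatives and proposed a refined product of a vector with a vector of intervals.

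Ghosh, Debnath, Chauhan and Castillo \cite{gdcc} introduced the $\W$-$gH$-gradient method, whose iteration map is $H_\alpha(x)=x-\alpha\W(\nabla\F(x))$. Their linear convergence theorem \cite[Theorem 5.5]{gdcc} concerns a $\sigma$-strongly convex and $gH$-differentiable IVF whose $gH$-gradient has a Lipschitz constant $M$. For an efficient solution $\bar x$, it states that
\begin{equation}\label{old}
\|H_\alpha(x)-H_\alpha(\bar x)\|\le\|x-\bar x\|\quad\text{for }0\le\alpha\le 2\sigma/M^2 .
\end{equation}
The computation in its proof gives at best the factor $\sqrt{1-\sigma^2/M^2}$.

Later methods for IOPs include gradient-based line search \cite{roy} and, for several objectives, steepest descent \cite{mg} and conjugate gradients \cite{cg}. Recently, Jayswal et al.\ \cite{jsh} proved a linear rate for a proximal point algorithm under strong convexity. Each of its steps solves a minimization problem for a weighted sum of the two boundary functions. To our knowledge, the estimate of \cite{gdcc} for the $\W$-$gH$-gradient method has not been improved.

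For real-valued functions, the sharp rate of gradient descent, its acceleration and the lower bounds are classical \cite{ny,nesterov}. For linear systems whose spectrum lies in an ellipse, the optimal momentum methods are also known \cite{nv}. Azizian et al.\ \cite{azizian} applied them to nonlinear fields that are not gradients and obtained local rates and lower bounds. On such fields, Nesterov's dynamics may be unstable \cite{ochoa}.

\subsection{Motivation and Contribution of the Paper}

Inequality (\ref{old}) does not identify a limit, since an efficient solution need not be a fixed point of $H_\alpha$. Its hypotheses are also restrictive. We show that they allow at most one nondegenerate partial derivative at each point, which excludes even the two-dimensional test problem of \cite{gdcc}.

Let $L$ be a Lipschitz constant of the gradients of the boundary functions. One can always take $L=M$. Put $\kappa=L/\sigma$ and, for a weight $w\in[0,1]$,
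\begin{equation}\label{constants}
\theta=1-2w,\qquad \gamma=\sqrt{1+\theta^2},\qquad
\kappa_w=\frac{\gamma+1}{\gamma-1}\in[3+2\sqrt2,\infty].
\end{equation}
Our results are the following.
\begin{enumerate}[(i)]
\item Under an assumption weaker than $gH$-differentiability, $\W(\nabla\F)$ is the gradient of a strongly convex function. The method converges to an efficient solution for all $0<\alpha<2/L$, and its best factor is $(\kappa-1)/(\kappa+1)$ (Theorem \ref{tcoh}).
\item With no $gH$-differentiability at all, the exact worst-case factor is found for every step length. It can be made smaller than one if and only if $\kappa<\kappa_w$ (Theorem \ref{tmain}). For $\kappa>\kappa_w$, every step length rule fails on a problem in four variables (Theorem \ref{tfail}).
\item For $\kappa<\kappa_w$, put $R=(1-\kappa^{-1/2})/(1-\kappa_w^{-1/2})$. An accelerated method reduces the initial distance to the limit by the factor $8\sqrt\kappa\,R^{k/2}$ in $k$ steps (Theorem \ref{tacc}). No deterministic first-order method can guarantee a factor below $R^{2k}$ in all dimensions. For $\kappa\ge\kappa_w$, none can guarantee any factor below one (Theorem \ref{tlow}).
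\end{enumerate}
In (ii) and (iii), the target is the zero of $\W(\nabla\F)$. It always passes the stopping test of \cite{gdcc}. It is efficient in the setting of (i) and for $w=\frac12$, but not in general. Example \ref{exinfo} shows that the $gH$-gradient itself is responsible for this limitation.

\subsection{Delineation}

Section \ref{spre} fixes the notation. Section \ref{sdiff} describes the structure of $\W(\nabla\F)$, and Section \ref{siop} relates its zeros to efficient solutions. Section \ref{smeth} contains the convergence theorems and the lower bounds. Section \ref{scon} lists some open questions. The results of Section \ref{sdiff} are proved in the appendices.

\section{Preliminaries and Terminologies}\label{spre}

Throughout, $\X\subseteq\R^n$ is nonempty, open and convex, and $\|\cdot\|$ is the Euclidean norm. For $v\in\R^n$, we write $|v|=(|v_1|,\dots,|v_n|)^T$.

\subsection{Arithmetic and Dominance of Intervals}

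Let $I(\R)$ be the set of compact intervals, with the usual addition $\oplus$ and scalar multiplication $\odot$. For $\mathbf A=[\underline a,\overline a]$ and $\mathbf B=[\underline b,\overline b]$, the interval $\mathbf A\gh\mathbf B$ has the ends $\underline a-\underline b$ and $\overline a-\overline b$, in some order. Its midpoint is the difference of the midpoints, and its radius is the absolute difference of the radii.

The norm $\|\mathbf A\|_{I(\R)}=\max\{|\underline a|,|\overline a|\}$ equals the absolute value of the midpoint plus the radius. On $I(\R)^n$, operations act componentwise and the norm is the sum of the norms of the components. We write $\mathbf A\preceq\mathbf B$ if $\underline a\le\underline b$ and $\overline a\le\overline b$, and $\mathbf A\prec\mathbf B$ if in addition $\mathbf A\ne\mathbf B$.

\subsection{Convexity and Differential Calculus of Interval-valued Functions}

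An IVF on $\X$ is written as $\F=[\lf,\uf]=[c-r,c+r]$. It is \emph{$\sigma$-strongly convex} if $\lf-\frac\sigma2\|\cdot\|^2$ and $\uf-\frac\sigma2\|\cdot\|^2$ are convex.

\begin{dfn}(\emph{$gH$-gradient and $gH$-differentiability} \cite{chalco,gdcc}).\label{dgh}
The $gH$-gradient $\nabla\F(x)$ has the components
\[
D_i\F(x)=\lim_{\lambda\to0}\tfrac1\lambda\odot\big(\F(x+\lambda e_i)\gh\F(x)\big),
\]
provided these limits exist. It is \emph{$gH$-Lipschitz} with constant $M$ if it exists on $\X$ and $\|\nabla\F(x)\gh\nabla\F(y)\|_{I(\R)^n}\le M\|x-y\|$ for all $x,y\in\X$. The IVF is \emph{$gH$-differentiable} at $x$ if $\nabla\F(x)$ exists and
\[
\Big\|\big(\F(x+d)\gh\F(x)\big)\gh\bigoplus_{i=1}^n d_i\odot D_i\F(x)\Big\|_{I(\R)}=o(\|d\|).
\]
\end{dfn}
The last notion is that of \cite[Definition 3.2 and Theorem 3.1]{gdcc}, and we use the term only in this sense.

\begin{dfn}(\emph{Function classes}).
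For $0<\sigma<L$, let $\cS(\X)$ be the class of real-valued $\sigma$-strongly convex functions on $\X$ with an $L$-Lipschitz gradient. Let $\cF(\X)$ be the class of IVFs with $\lf,\uf\in\cS(\X)$. We put
\[
m=\tfrac12(L+\sigma),\qquad\delta=\tfrac12(L-\sigma).
\]
\end{dfn}

Two standard inequalities are needed. Every $f\in\cS(\X)$ satisfies
\begin{equation}\label{sector}
\|\nabla f(x)-\nabla f(y)-m(x-y)\|\le\delta\|x-y\|.
\end{equation}
For smooth $f$ this follows from $\|\nabla^2f-mI\|\le\delta$, and the general case follows by mollification. Every convex $\phi$ on $\R^n$ with a $1$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{interp}
\phi(y')\ge\phi(y)+\nabla\phi(y)^T(y'-y)+\tfrac12\|\nabla\phi(y')-\nabla\phi(y)\|^2 .
\end{equation}

Finally, for $w\in[0,1]$, the map $\W:I(\R)^n\to\R^n$ of \cite{gdcc} replaces each component $[\underline a_i,\overline a_i]$ by $w\underline a_i+(1-w)\overline a_i$. We abbreviate
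\[
G_w(x)=\W(\nabla\F(x)),\qquad H_\alpha(x)=x-\alpha G_w(x).
\]

\section{Differentiability of Strongly Convex Interval-valued Functions}\label{sdiff}

The first lemma shows that the classes $\cF$ are exactly what remains of the hypotheses of (\ref{old}) when $gH$-differentiability is dropped.

\begin{lem}\label{lclass}
\begin{enumerate}[(i)]
\item If $\F\in\cF(\X)$, then $\nabla\F$ is $gH$-Lipschitz and
\begin{equation}\label{field}
D_i\F=\big[\partial_ic-|\partial_ir|,\ \partial_ic+|\partial_ir|\big],\qquad G_w=\nabla c+\theta|\nabla r|.
\end{equation}
\item If $\F$ is $\sigma$-strongly convex and $\nabla\F$ is $gH$-Lipschitz with constant $M$, then $\F\in\cF(\X)$ whenever $L\ge M$.
\end{enumerate}
\end{lem}
\begin{proof} See \ref{apA}. \end{proof}

\begin{dfn}(\emph{Sign-coherent IVF}).
An IVF $\F\in\cF(\X)$ is sign-coherent if, at each $x\in\X$, the entries of $\nabla r(x)$ are all nonnegative or all nonpositive. The sign may depend on $x$.
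\end{dfn}

\begin{lem}\label{lrigid}
An IVF $\F\in\cF(\X)$ is $gH$-differentiable at $x$ if and only if $\nabla r(x)$ has at most one nonzero entry. In particular, if $\F$ is $gH$-differentiable on $\X$, then it is sign-coherent.
\end{lem}
\begin{proof} See \ref{apB}. \end{proof}

The functions $\phi_\pm=c\pm\theta r$ are convex combinations of $\lf$ and $\uf$, so they belong to $\cS(\X)$. If $\F$ is sign-coherent or $w=\frac12$, then (\ref{field}) gives
\begin{equation}\label{select}
G_w(x)\in\{\nabla\phi_+(x),\nabla\phi_-(x)\}\quad\text{for every }x\in\X .
\end{equation}

\begin{thm}\label{tpot}
If $\F\in\cF(\X)$ is sign-coherent, then for each $w\in[0,1]$ there is a $\Phi_w\in\cS(\X)$ with $G_w=\nabla\Phi_w$.
\end{thm}
\begin{proof} See \ref{apC}. \end{proof}

\section{Interval Optimization Problem and its Stationary Points}\label{siop}

Consider the IOP $\min_{x\in\X}\F(x)$ with $\F\in\cF(\X)$. A point $\bar x\in\X$ is an \emph{efficient solution} if no $x\in\X$ satisfies $\F(x)\prec\F(\bar x)$. We call $\bar x$ \emph{$w$-stationary} if $G_w(\bar x)=0$.

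\begin{thm}\label{teff}
\begin{enumerate}[(i)]
\item A $w$-stationary point $\bar x$ satisfies $0\in D_i\F(\bar x)$ for all $i$. It is efficient if $\F$ is sign-coherent or $w=\frac12$.
\item If $\F$ is sign-coherent, every efficient solution is $w$-stationary for some $w\in[0,1]$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) The $i$-th entry of $G_w(\bar x)$ lies in $D_i\F(\bar x)$, which gives the first claim. Under (\ref{select}), $\bar x$ is the unique minimizer of $\phi_+$ or of $\phi_-$. Since $\F(x)\preceq\F(\bar x)$ implies $\phi_\pm(x)\le\phi_\pm(\bar x)$, it implies $x=\bar x$.

(ii) At an efficient solution $\bar x$, the functions $\lf$ and $\uf$ have no common descent direction. By separation, $0$ lies on the segment joining their gradients. So $\nabla c(\bar x)+\lambda\nabla r(\bar x)=0$ for some $\lambda\in[-1,1]$. As $\nabla r(\bar x)=\pm|\nabla r(\bar x)|$, we choose $w$ with $\theta=\pm\lambda$.
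\end{proof}

\begin{example}\label{exinfo}
On $\R^2$, let $\F_\pm$ have the midpoint $\frac12\|x\|^2$ and the radius $\frac12(\pi+\arctan x_1\pm\arctan x_2)$. Both IVFs lie in $\mathcal F_{1/2,\,3/2}(\R^2)$. The IVF $\F_+$ is sign-coherent but nowhere $gH$-differentiable.

By (\ref{field}), $\nabla\F_+=\nabla\F_-$ everywhere. However, the equation $\nabla c+\lambda\nabla r=0$ shows that the efficient solutions of $\F_\pm$ lie on the line $x_2=\pm x_1$. Their only common efficient solution is the origin, which is $w$-stationary only for $w=\frac12$. Hence a method that sees only $gH$-gradients cannot return any other point that is efficient for both problems.
\end{example}

\section{$\W$-$gH$-gradient Methods for Interval Optimization Problems}\label{smeth}

Replacing $\F(x)$ by $\F(-x)$ and $w$ by $1-w$ turns $G_w(x)$ into $-G_w(-x)$. We may therefore assume $\theta\ge0$ in all proofs. Put $\nu=\kappa_w^{-1/2}\in[0,\sqrt2-1]$. By (\ref{constants}),
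\begin{equation}\label{nu}
|\theta|=\frac{2\nu}{1-\nu^2},\qquad\gamma=\frac{1+\nu^2}{1-\nu^2}.
\end{equation}

\subsection{Exact Rate of the $\W$-$gH$-gradient Method}

\begin{alg}(\emph{Constant step length} \cite{gdcc}).\label{a1}
Given $w\in[0,1]$, $\alpha>0$ and $x_0$, set $x_{k+1}=H_\alpha(x_k)$ for $k=0,1,\dots$.
\end{alg}

\begin{thm}\emph{(Sign-coherent objectives).}\label{tcoh}
Let $\F\in\cF(\X)$ be sign-coherent. For all $w\in[0,1]$, $\alpha\ge0$ and $x,y\in\X$,
\[
\|H_\alpha(x)-H_\alpha(y)\|\le\max\{|1-\alpha\sigma|,|1-\alpha L|\}\,\|x-y\|,
\]
and the factor cannot be reduced. If $\X=\R^n$ and $0<\alpha<2/L$, Algorithm \ref{a1} converges with this factor to an efficient solution. For $\alpha=1/m$, the factor is $(\kappa-1)/(\kappa+1)$.
\end{thm}
\begin{proof}
We have
\begin{equation}\label{split}
H_\alpha(x)-H_\alpha(y)=(1-\alpha m)(x-y)-\alpha\big(G_w(x)-G_w(y)-m(x-y)\big).
\end{equation}
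Theorem \ref{tpot} and (\ref{sector}) give the factor $|1-\alpha m|+\alpha\delta$, which equals the stated one. It is attained by $\F(x)=[\frac\lambda2x^2,\frac\lambda2x^2+1]$ with $\lambda=\sigma$ or $\lambda=L$. The convergence follows from Banach's fixed point theorem and Theorem \ref{teff}.
\end{proof}

By Lemmas \ref{lclass} and \ref{lrigid}, this theorem applies under the hypotheses of (\ref{old}), with $L=M$, and it implies (\ref{old}).

\begin{rmrk}
Theorem \ref{tpot} also covers line search on $\R^n$. Let $d_k=-G_w(x_k)\ne0$, and let $\alpha_k$ solve $d_k^TG_w(x_k+\alpha d_k)=0$. By (\ref{select}), the new point minimizes $\phi_+$ or $\phi_-$ on the search line. So it is efficient on that line, as \cite[Algorithm 2]{gdcc} requires. The step is also an exact line search for $\Phi_w$. By \cite{dgt}, it multiplies $\Phi_w-\min\Phi_w$ by at most $((\kappa-1)/(\kappa+1))^2$.
\end{rmrk}

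We now drop sign-coherence. All our worst-case examples come from the next lemma. For $x=(x',x'')\in\R^p\times\R^p$, we use the orthonormal coordinates
\[
s=(x'+x'')/\sqrt2,\qquad t=(x'-x'')/\sqrt2 .
\]
The $gH$-gradient is still taken with respect to $x$.

\begin{lem}\label{lreal}
Let $h(s,t)$ be convex on $\R^{2p}$, with an $\ell$-Lipschitz gradient and $\|\nabla h\|\le K$. If $\ell<L-\sigma$, there is an $\F\in\cF(\R^{2p})$ such that, in the coordinates $(s,t)$,
\begin{equation}\label{real}
G_w(s,0)=\big(\sigma s+\nabla_sh(s,0)+\theta\nabla_th(s,0),\ 0\big)\quad\text{for all }s\in\R^p .
\end{equation}
\end{lem}
\begin{proof}
Let $e=(1,\dots,1)^T$, $\epsilon=L-\sigma-\ell$ and $C=2K^2(1+\sqrt p)^2/\epsilon$. Define
\begin{align*}
\lf&=\tfrac\sigma2\|x\|^2+h(s,-t)-Ke^T(t+\theta s),\\
\uf&=\tfrac\sigma2\|x\|^2+h(s,t)+Ke^T(t-\theta s)+\tfrac\epsilon2\|t\|^2+C .
\end{align*}
Both functions lie in $\cS(\R^{2p})$, and
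\[
\uf-\lf\ge\tfrac\epsilon2\|t\|^2-2K(1+\sqrt p)\|t\|+C\ge0 .
\]
At $t=0$, we have $\nabla c=(\sigma s+\nabla_sh-\theta Ke,0)$ and $\nabla r=(0,v)$, where $v=\nabla_th+Ke$ has nonnegative entries. In the original coordinates, $\nabla r=(v,-v)/\sqrt2$. Hence $|\nabla r|=(v,v)/\sqrt2$, whose $(s,t)$-coordinates are $(v,0)$. Now (\ref{real}) follows from (\ref{field}).
\end{proof}

We shall build $h$ from the Huber function $\eta(z)$, which equals $\frac12\|z\|^2$ for $\|z\|\le1$ and $\|z\|-\frac12$ otherwise. It is convex, and its gradient $z/\max\{1,\|z\|\}$ is $1$-Lipschitz and bounded by one.

\begin{thm}\emph{(Exact linear rate without $gH$-differentiability).}\label{tmain}
Let $w\in[0,1]$, $\alpha>0$ and
\[
\rho(\alpha)=|1-\alpha m|+\alpha\gamma\delta .
\]
\begin{enumerate}[(i)]
\item Every $\F\in\cF(\X)$ satisfies $\|H_\alpha(x)-H_\alpha(y)\|\le\rho(\alpha)\|x-y\|$ for all $x,y\in\X$.
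\item We have $\rho(\alpha)<1$ if and only if $\kappa<\kappa_w$ and $\alpha<2/(m+\gamma\delta)$. In this case, every $\F\in\cF(\R^n)$ has a unique $w$-stationary point $x_w$, and Algorithm \ref{a1} satisfies
\[
\|x_k-x_w\|\le\rho(\alpha)^k\|x_0-x_w\|.
\]
The best step length is $1/m$, with the factor $\gamma(\kappa-1)/(\kappa+1)$.
\item For every $\rho'<\rho(\alpha)$, there are an $\F\in\cF(\R^2)$ and a real $\lambda$ with $|\lambda|>\rho'$ such that $H_\alpha(x)=\lambda x$ on a segment centered at the origin. Thus $\rho(\alpha)$ cannot be reduced in (i), nor in (ii) even as an asymptotic rate.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Put $u=\nabla c(x)-\nabla c(y)-m(x-y)$ and $v=\nabla r(x)-\nabla r(y)$. Applying (\ref{sector}) to $c\pm r$ gives $\|u\pm v\|\le\delta\|x-y\|$. By the parallelogram law, $\|u\|^2+\|v\|^2\le\delta^2\|x-y\|^2$. The map $z\mapsto|z|$ is nonexpansive. Hence, by (\ref{field}) and the Cauchy--Schwarz inequality,
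\[
\|G_w(x)-G_w(y)-m(x-y)\|\le\|u\|+\theta\|v\|\le\gamma\delta\|x-y\| .
\]
Now use (\ref{split}).

(ii) We have $\rho(\alpha)=\max\{1-\alpha(m-\gamma\delta),\ \alpha(m+\gamma\delta)-1\}$, and $\gamma\delta<m$ is equivalent to $\kappa<\kappa_w$. The claims follow from this formula, (i) and Banach's theorem.

(iii) Apply Lemma \ref{lreal} with $p=1$ and $h=\ell\,\eta(as+bt)$, where $(a,b)=(\cos\varphi,\sin\varphi)$. For $t=0$ and $|s|\le1$, we get $G_w(x)=(\sigma+\ell a(a+\theta b))x$. As $\varphi$ varies,
\begin{equation}\label{angle}
a(a+\theta b)=\tfrac12(1+\cos2\varphi+\theta\sin2\varphi)
\end{equation}
takes both values $\frac12(1\pm\gamma)$. As $\ell\uparrow L-\sigma$, the corresponding multipliers of $H_\alpha$ tend to $1-\alpha(m\pm\gamma\delta)$. The larger of the absolute values of these two numbers is $\rho(\alpha)$.
\end{proof}

Above the threshold, not only the contraction property but convergence itself is lost, and no line search can restore it.

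\begin{thm}\emph{(Failure above the threshold).}\label{tfail}
If $\kappa>\kappa_w$, there are an $\F\in\cF(\R^4)$ with a $w$-stationary point and an $x_0\in\R^4$ with the following property. For no real sequence $\{\alpha_k\}$ do the iterates $x_{k+1}=x_k-\alpha_kG_w(x_k)$ converge to a $w$-stationary point. If $\alpha_k\ge0$ and $\sum_k\alpha_k=\infty$, they do not converge at all.
\end{thm}
\begin{proof}
The assumption means $(L-\sigma)(\gamma-1)>2\sigma$. Choose $\ell<L-\sigma$ with $\ell(\gamma-1)>2\sigma$. By (\ref{angle}), there are real $a,b_0$ with $a^2+b_0^2=1$ and $\ell a(a+\theta b_0)<-\sigma$. In particular, $\theta ab_0\ne0$.

Put $b=b_0\exp(\mathrm i\varphi)$ and $\lambda=\ell a(a+\theta b)$. The real part of $\lambda$ is below $-\sigma$ at $\varphi=0$ and positive at $\varphi=\pi/2$. Hence some $\varphi\in(0,\pi/2)$ gives $\lambda=-\sigma+\mathrm i\omega$ with a real $\omega\ne0$.

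Identify $\R^2$ with $\mathbb C$, and apply Lemma \ref{lreal} with $p=2$ and $h=\ell\,\eta(as+\bar bt)$. The real-linear map $(s,t)\mapsto as+\bar bt$ has norm one and adjoint $z\mapsto(az,bz)$. Therefore
\[
G_w(s,0)=(\mu(s)s,\,0),\qquad\mu(s)=\sigma+\frac{\lambda}{\max\{1,\|as\|\}} .
\]
Start at $(s,t)=(1,0)$. The iterates $(s_k,0)$ stay in the plane $t=0$. Since $\mu(s)$ is never real, the origin is the only zero of $G_w$ in this plane, and $s_{k+1}=(1-\alpha_k\mu(s_k))s_k$ never vanishes. If $\|s_k\|\le1$, then $\mu(s_k)=\mathrm i\omega$, and so $\|s_{k+1}\|\ge\|s_k\|$. Thus $s_k\not\to0$.

Finally, let $\alpha_k\ge0$ and $\sum_k\alpha_k=\infty$. If $x_k\to\bar x$ with $G_w(\bar x)\ne0$, then $G_w(\bar x)^TG_w(x_k)$ has a positive limit. So $G_w(\bar x)^Tx_k\to-\infty$, a contradiction.
\end{proof}

\subsection{Accelerated $\W$-$gH$-gradient Method}

We insert $G_w$ into Nesterov's constant-momentum scheme \cite{nesterov}, with its usual parameters.

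\begin{alg}(\emph{Accelerated method}).\label{a2}
Given $w\in[0,1]$ and $y_0=x_0$, set for $k=0,1,\dots$
\[
x_{k+1}=y_k-\frac1LG_w(y_k),\qquad
y_{k+1}=x_{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_{k+1}-x_k).
\]
\end{alg}

The classical analysis does not apply, since $G_w$ need not be a gradient. We use instead that $c$ satisfies the inequality of smooth convexity with a surplus, which controls the variation of $|\nabla r|$. For $\F\in\cF(\R^n)$, define
\begin{gather*}
g(y)=\frac{c(y)-c(0)-\nabla c(0)^Ty-\frac\sigma2\|y\|^2}{L-\sigma},\qquad
E(y)=\frac{|\nabla r(y)|-|\nabla r(0)|}{L-\sigma},\\
P=\nabla g,\qquad X(y)=y-P(y),\qquad\psi=g-\tfrac12\|P\|^2-\tfrac12\|E\|^2 .
\end{gather*}
All five functions vanish at the origin.

\begin{lem}\label{lsurplus}
We have $\psi\ge0$ and, for all $y,y'\in\R^n$,
\begin{equation}\label{surplus}
\psi(y)-\psi(y')\le P(y)^T\big(X(y)-X(y')\big)-E(y)^T\big(E(y)-E(y')\big).
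\end{equation}
\end{lem}
\begin{proof}
Apply (\ref{interp}) to the two functions $(c\pm r-\frac\sigma2\|\cdot\|^2)/(L-\sigma)$ and take the mean. Let primes denote values at $y'$. The parallelogram law and the nonexpansiveness of $z\mapsto|z|$ give
\[
g'\ge g+P^T(y'-y)+\tfrac12\|P'-P\|^2+\tfrac12\|E'-E\|^2 .
\]
Expanding the squares gives (\ref{surplus}). Taking $y=0$ gives $\psi(y')\ge0$.
\end{proof}

\begin{thm}\emph{(Acceleration up to the threshold).}\label{tacc}
Let $\F\in\cF(\R^n)$ and $\kappa<\kappa_w$. Then Algorithm \ref{a2} satisfies
\[
\|x_k-x_w\|\le8\sqrt\kappa\;R^{k/2}\|x_0-x_w\|,\qquad
R=\frac{1-\kappa^{-1/2}}{1-\kappa_w^{-1/2}}<1 .
\]
\end{thm}
\begin{proof}
Translate so that $x_w=0$. Put $q=1/\kappa$ and $a=1-\sqrt q=(1-\nu)R$. Let $P_k,E_k,X_k,\psi_k$ denote values at $y_k$. For any sequence, write $\Delta z_k=z_k-az_{k-1}$.

\emph{Step 1: the recursion.} Since $G_w(0)=0$, we have $G_w(y_k)=\sigma y_k+(L-\sigma)(P_k+\theta E_k)$. So the algorithm reads
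\[
x_{k+1}=(1-q)(X_k-\theta E_k)\quad(k\ge0),\qquad
(1-q)y_k=2ax_k-a^2x_{k-1}\quad(k\ge1).
\]
Define $z_k=(x_{k+1}-ax_k)/(1-q)$ for $k\ge0$. For $k\ge1$, these equations give
\[
\Delta X_k=z_k+\theta\Delta E_k,\qquad P_k=-\Delta z_k-\theta E_k .
\]
Use (\ref{surplus}) at $y=y_k$, with weight $a$ for $y'=y_{k-1}$ and weight $1-a$ for $y'=0$. (This is the weighted off-by-one combination of Lessard et al.\ \cite{lrp}.) We obtain
\begin{equation}\label{diss}
\psi_k-a\psi_{k-1}\le P_k^T\Delta X_k-E_k^T\Delta E_k=-B_k,
\end{equation}
where
\[
B_k=z_k^T\Delta z_k+\gamma^2E_k^T\Delta E_k+\theta\big(z_k^TE_k+(\Delta z_k)^T\Delta E_k\big).
\]

\emph{Step 2: a Lyapunov function.} Put $u_k=z_k+\gamma E_k$, $v_k=z_k-\gamma E_k$ and $\tau=\theta/\gamma$. The identity $2u_k^T\Delta u_k=\|u_k\|^2+\|\Delta u_k\|^2-a^2\|u_{k-1}\|^2$ and its analogue for $v_k$ yield
\begin{align*}
4B_k={}&(1+\tau)\big(\|u_k\|^2+\|\Delta u_k\|^2\big)-a^2\|u_{k-1}\|^2\\
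&+(1-\tau)\big(\|v_k\|^2+\|\Delta v_k\|^2\big)-a^2\|v_{k-1}\|^2 .
\end{align*}
By (\ref{nu}), $1-\tau=(1-\nu)^2/(1+\nu^2)$, and so $a^2=(1-\tau)(1+\nu^2)R^2$. Moreover,
\[
\|\Delta v_k\|^2=\nu\|v_k\|^2-\nu(1-\nu)R^2\|v_{k-1}\|^2+(1-\nu)\|v_k-Rv_{k-1}\|^2 .
\]
Let $\mu=(1-\tau)(1+\nu)=(1-\nu)/\gamma\in[\sqrt2-1,1]$. Substituting and dropping nonnegative terms, we get
\[
4B_k\ge\|u_k\|^2-a^2\|u_{k-1}\|^2+\mu\big(\|v_k\|^2-R^2\|v_{k-1}\|^2\big).
\]
Since $\psi\ge0$ and $a\le R<1$, inequality (\ref{diss}) shows that
\[
V_k=4\psi_k+\|u_k\|^2+\mu\|v_k\|^2\quad\text{satisfies}\quad V_k\le RV_{k-1}\quad(k\ge1).
\]

\emph{Step 3: the initial value.} With $y=x_0$ and $y'=0$, inequality (\ref{surplus}) becomes
\[
\psi_0+\|P_0-\tfrac12x_0\|^2+\|E_0\|^2\le\tfrac14\|x_0\|^2 .
\]
In particular, $\|\frac12x_0-P_0-\theta E_0\|\le\frac\gamma2\|x_0\|$. Since
\[
z_0=\big(\tfrac12x_0-P_0-\theta E_0\big)+\Big(\frac12-\frac1{1+\sqrt q}\Big)x_0,
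\]
we have $\|z_0\|\le\frac12(\gamma+1)\|x_0\|$. As $\gamma^2\le2$ and $\mu\le1$,
\[
V_0\le4\psi_0+4\|E_0\|^2+2\|z_0\|^2\le\big(1+\tfrac12(1+\sqrt2)^2\big)\|x_0\|^2\le4\|x_0\|^2 .
\]

\emph{Step 4: the iterates.} By the Cauchy--Schwarz inequality,
\[
\|z_k\|^2=\tfrac14\|u_k+v_k\|^2\le\tfrac14(1+\mu^{-1})V_k\le V_k\le4R^k\|x_0\|^2 .
\]
Since $1-q\le2a$, it follows that $\|x_{k+1}\|\le a\|x_k\|+4aR^{k/2}\|x_0\|$. Also, $\sqrt R-a\ge\sqrt a-a\ge\frac12a\sqrt q$, and therefore $8\sqrt\kappa\,a+4a\le8\sqrt\kappa\sqrt R$. The theorem follows by induction on $k$.
\end{proof}

\begin{rmrk}
Let $\F\in\cF(\R^n)$ be sign-coherent. Applying Theorem \ref{tacc} to the degenerate IVF $[\Phi_w,\Phi_w]$ with the weight $\frac12$ gives the bound with $R=1-\kappa^{-1/2}$, for every $\kappa$ and $w$. So, under the hypotheses of \cite{gdcc}, an efficient solution is found to relative accuracy $\varepsilon$ in $O(\sqrt{M/\sigma}\log(M/\sigma\varepsilon))$ steps. The factor $\sqrt{1-\sigma^2/M^2}$ corresponds to $O((M/\sigma)^2\log(1/\varepsilon))$ steps.
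\end{rmrk}

\subsection{Lower Bound for First-order Methods}

By a \emph{deterministic first-order method} we mean any rule that knows $n,\sigma,L,w$, starts at $x_0=0$, and chooses $x_{j+1}$ from the values and gradients of both $\lf$ and $\uf$ at $x_0,\dots,x_j$. These data determine $\F$ and $\nabla\F$ at those points. Put
\[
R_0=\frac{1+\nu}{1-\nu}\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Then $R_0<1$ if and only if $\kappa<\kappa_w$. In that case, $R_0$ is the classical convergence factor \cite{nv,azizian} of the ellipse with foci $\sigma,L$ and semi-minor axis $|\theta|\delta$. The proof below realizes a nonsymmetric version of Nesterov's chain \cite{nesterov} by an IVF and uses a resisting oracle as in \cite{ny}.

\begin{thm}\emph{(Lower bound).}\label{tlow}
Let $w\in[0,1]$, $k\ge1$ and $\varepsilon\in(0,1)$. There is an $n$ such that, for every deterministic first-order method, some $\F\in\cF(\R^n)$ has a unique $w$-stationary point $x_w\ne x_0$ and
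\[
\|x_k-x_w\|\ge(1-\varepsilon)\min\{1,R_0\}^k\,\|x_0-x_w\| .
\]
\end{thm}
\begin{proof}
Choose $\sigma<L_1<L_2<\min\{L,\sigma\kappa_w\}$, and put
\[
\ell=L_1-\sigma,\qquad
\beta=\frac{\sqrt{L_1}-\sqrt\sigma}{\sqrt{L_1}+\sqrt\sigma},\qquad
(a,b)=\frac{(1+\nu,\,1-\nu)}{\sqrt{2(1+\nu^2)}},\qquad
\zeta=\frac{a\beta}b .
\]
Then $0<\zeta<1$, and $\zeta$ can be made arbitrarily close to $\min\{1,R_0\}$. By (\ref{nu}) and direct computation,
\begin{equation}\label{ids}
a^2+b^2=1,\qquad a-\theta b=\frac1{2a},\qquad b+\theta a=\frac1{2b},\qquad\frac{\ell(1-\beta)^2}{4\beta}=\sigma .
\end{equation}

\emph{The function.} Let $N>k$, $p=N+2k$ and $n=2p$. For orthonormal vectors $d_1,\dots,d_N\in\R^p$, define $A_0=a$ and
\[
A_j=d_j^T(as-bt),\qquad B_j=d_j^T(bs+at)\qquad(1\le j\le N),
\]
\[
h(s,t)=\frac\ell2\Big(\sum_{j=0}^{N-1}\eta(A_j-B_{j+1})+(1-\beta)\eta(A_N)\Big).
\]
The $2N$ linear forms $A_j,B_j$ with $j\ge1$ are orthonormal, and each occurs in just one term. Hence $h$ is convex, $\nabla h$ is $\ell$-Lipschitz, and $\|\nabla h\|\le K=\ell(N+1)$. Let $\F$ be the IVF constructed in Lemma \ref{lreal}, with $L_2$ in place of $L$. It depends on the $d_j$ only through $h$. By Theorem \ref{tmain}, it has a unique $w$-stationary point $x_w$.

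\emph{The stationary point.} At $s=\sum_{j=1}^N\zeta^jd_j$ and $t=0$, we have $A_j=a\zeta^j$ and $B_{j+1}=\beta A_j$. All arguments of $\eta$ lie in $[0,1]$. Thus the first component of (\ref{real}) is a combination of the $d_j$, and by (\ref{ids}) the coefficient of $d_j$ is
\[
\sigma\zeta^j+\frac\ell2(1-\beta)\big((a-\theta b)A_j-(b+\theta a)A_{j-1}\big)
=\zeta^j\Big(\sigma-\frac{\ell(1-\beta)^2}{4\beta}\Big)=0 .
\]
So this point is $x_w$.

\emph{The choice of the vectors.} For $j=0,\dots,k$, once $x_j$ is known, choose a unit vector $d_{j+1}$ orthogonal to $d_1,\dots,d_j$ and to the $s$- and $t$-components of $x_0,\dots,x_j$. Complete the orthonormal family with vectors orthogonal to the components of $x_0,\dots,x_k$. The dimension $p$ permits this.

At $x_j=(s,t)$ and at its reflection $(s,-t)$, all $A_i,B_i$ with $i>j$ vanish. Since $\eta(0)=\eta'(0)=0$, the values and gradients of $\lf$ and $\uf$ at $x_j$ do not depend on $d_{j+2},\dots,d_N$. So the construction is consistent with the run of the method on the final IVF. As $x_k$ has no component along $(d_j,0)$ for $j>k$,
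\[
\frac{\|x_k-x_w\|^2}{\|x_0-x_w\|^2}\ge\frac{\sum_{j=k+1}^N\zeta^{2j}}{\sum_{j=1}^N\zeta^{2j}}
=\frac{\zeta^{2k}-\zeta^{2N}}{1-\zeta^{2N}} .
\]
It remains to take $\zeta$ close to $\min\{1,R_0\}$ and then $N$ large.
\end{proof}

For $\kappa<\kappa_w$, we have $R_0=R^2(1-\nu^2)/(1-\kappa^{-1})>R^2$. Hence the best dimension-free asymptotic factor lies between $R^2$ and $R^{1/2}$. The exponent of Algorithm \ref{a2} is therefore optimal within a factor of four, however close $\kappa$ is to $\kappa_w$.

\subsection{Examples}

\begin{example}
The test problem of \cite[Example 5.2]{gdcc} has the objective
\[
\F(x)=[2,6]\odot(x_1-2)^2\oplus[5,7]\odot(x_2-3)^2\oplus[5,12].
\]
Here $\nabla r=(4(x_1-2),\,2(x_2-3))^T$. By Lemma \ref{lrigid}, $\F$ is $gH$-differentiable only on two lines, so (\ref{old}) does not apply. Theorem \ref{tmain} applies on $\R^2$ with $\sigma=4$ and $L=14$. For $\alpha=\frac19$ and every $w$, the distance to the efficient solution $(2,3)^T$ is multiplied at each step by at most $5\sqrt2/9<0.79$.
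\end{example}

\begin{example}
Consider least squares with interval weights,
\[
\F(x)=\bigoplus_j\,[\underline\omega_j,\overline\omega_j]\odot\tfrac12(a_j^Tx-b_j)^2,\qquad\sum_ja_ja_j^T=I .
\]
If all weight intervals lie in $[\sigma,L]$, then $\F\in\cF(\R^n)$. If $L/\sigma<3+2\sqrt2$, Algorithm \ref{a1} with $\alpha=1/m$ and Algorithm \ref{a2} converge linearly for every $w$. The bounds do not depend on the number of variables or observations.
\end{example}

\section{Conclusion and Future Directions}\label{scon}

The estimate (\ref{old}) has been replaced by exact contraction factors, both with and without $gH$-differentiability. In the second case, the number $\kappa_w$ separates a range of accelerated linear convergence from a range in which no deterministic first-order method has a dimension-free rate. Some questions remain open.
\begin{itemize}
\item The optimal asymptotic factor lies between $R_0$ and $R^{1/2}$. We have not determined its exact value.
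\item For $\kappa=\kappa_w$, the map $H_\alpha$ is nonexpansive when $\alpha\le1/m$. We do not know whether it always has a fixed point.
\item Theorem \ref{tmain} is sharp in terms of $L$. It also holds with $M$ in place of $L$, but the sharp threshold in terms of $M/\sigma$ may be larger.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lclass}}\label{apA}
\begin{proof}
(i) The difference quotient in Definition \ref{dgh} has the midpoint $(c(x+\lambda e_i)-c(x))/\lambda$ and the radius $|r(x+\lambda e_i)-r(x)|/|\lambda|$. So (\ref{field}) holds whenever $c$ and $r$ are differentiable, and then
\begin{equation}\label{l1}
\|\nabla\F(x)\gh\nabla\F(y)\|_{I(\R)^n}=\|\nabla c(x)-\nabla c(y)\|_1+\big\||\nabla r(x)|-|\nabla r(y)|\big\|_1 .
\end{equation}
Since $\nabla c$ and $\nabla r$ are Lipschitz, $\nabla\F$ is $gH$-Lipschitz.

(ii) The existence of $D_i\F$ implies that of $\partial_ic$. For each of the convex functions $\lf$ and $\uf$, the right partial derivative minus the left one is nonnegative. These two differences add up to zero, because $\lf+\uf=2c$. Hence $\lf$ and $\uf$ have all partial derivatives on $\X$. Being convex, they are continuously differentiable \cite[Theorems 25.2 and 25.5]{rock}, and (\ref{l1}) holds.

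Fix $x,y\in\X$. For each $i$ with $\partial_ir(x)\,\partial_ir(y)<0$, mark a zero of $\partial_ir$ on the segment from $x$ to $y$. List $x$, the marked points and $y$ in their order on the segment as $z_0,\dots,z_J$. For every $i$,
\[
|\partial_ir(x)-\partial_ir(y)|\le\sum_{j=1}^J\big||\partial_ir(z_j)|-|\partial_ir(z_{j-1})|\big| .
\]
If the signs at $x$ and $y$ are not opposite, this is the triangle inequality. Otherwise, it holds because the sequence $|\partial_ir(z_j)|$ passes through zero. Summing over $i$ and using (\ref{l1}), we obtain for $f=c\pm r$
\[
\|\nabla f(x)-\nabla f(y)\|_1\le\sum_{j=1}^J\|\nabla\F(z_j)\gh\nabla\F(z_{j-1})\|_{I(\R)^n}\le M\|x-y\| .
\]
Since $\|\cdot\|\le\|\cdot\|_1$, the claim follows.
\end{proof}

\section{Proof of Lemma \ref{lrigid}}\label{apB}
\begin{proof}
By (\ref{field}), the interval $\bigoplus_id_i\odot D_i\F(x)$ has the midpoint $\nabla c(x)^Td$ and the radius $\sum_i|d_i\,\partial_ir(x)|$. So the norm of the remainder in Definition \ref{dgh} is
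\[
\sum_i|d_i\,\partial_ir(x)|-\Big|\sum_id_i\,\partial_ir(x)\Big|+o(\|d\|).
\]
By homogeneity, this is $o(\|d\|)$ if and only if the first two terms cancel for all $d$. They do if at most one $\partial_ir(x)$ is nonzero. If two are nonzero, choose $d$ so that the two corresponding products are $1$ and $-1$ and the others vanish. The difference is then $2$.
\end{proof}

\section{Proof of Theorem \ref{tpot}}\label{apC}
\begin{proof}
Lipschitz maps are differentiable almost everywhere, and two Lipschitz maps have the same Jacobian almost everywhere on the set where they coincide \cite[Section 3.1]{eg}. The maps $G_w$ and $\nabla\phi_\pm$ are Lipschitz. Almost everywhere, the Jacobians of $\nabla\phi_\pm$ are symmetric with spectrum in $[\sigma,L]$. By (\ref{select}), the same holds for $G_w$.

Such matrices form a closed convex set. So the mollification of $G_w$ at scale $\epsilon$ has a Jacobian of this kind at every point of the convex set $\X_\epsilon=\{x:\operatorname{dist}(x,\R^n\setminus\X)>\epsilon\}$. It is therefore the gradient of some $\Phi^\epsilon\in\cS(\X_\epsilon)$. Normalize these functions to vanish at a fixed point of $\X$. As $\epsilon\to0$, their gradients converge locally uniformly to $G_w$. Hence $\Phi^\epsilon$ converges to a function $\Phi_w\in\cS(\X)$ with $\nabla\Phi_w=G_w$.
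\end{proof}

\end{document}
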